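\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Compressive Binary Search\\ for Every Finite Signal Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a vector, known to lie in an arbitrary set of $N$ points, from adaptive linear measurements in Gaussian noise. Recovery is at least as hard as deciding on which side of a given two-way split of the set the vector lies. We prove a converse: the sensing energy needed for recovery is at most a universal constant times the energy needed for the hardest split. The constant depends on neither the dimension, nor $N$, nor the geometry of the set. The number of measurements grows by a constant factor and an additive $O(\log^3N)$. Consequently, for every finite class, some pair of priors gives a left-or-right lower bound on the energy that is optimal up to a constant factor. The results concern statistical cost, not running time.
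\end{abstract}

\section{Introduction}

Is it harder to identify a signal than to answer one well-chosen question about it? Let $\cX\subset\mathbb{R}^n$ be a known set of $N\ge2$ vectors, and suppose that an unknown $x\in\cX$ is observed through
\begin{equation}\label{measure}
y_i=\ip{a_i}{x}+z_i,\qquad i=1,\dots,m,
\end{equation}
with independent $\mathcal N(0,1)$ errors $z_i$. Each $a_i$ may depend on earlier observations and on independent randomization. A procedure has \emph{budget} $(E,m)$ if it always takes at most $m$ measurements and its energy $\sum_i\|a_i\|^2$ never exceeds $E$. It \emph{recovers} $\cX$ if, for every $x\in\cX$, it outputs $x$ with probability at least $3/4$. A \emph{split} is a function $f:\cX\to\{-1,1\}$, and a procedure \emph{decides} $f$ if it outputs $f(x)$ with the same guarantee. Write $E^*(\cX)$ and $E^*(f)$ for the infimum energies of these two tasks, with $m$ finite but unrestricted.

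Davenport and Arias-Castro~\cite{cbs} treated the class of vectors with one nonzero entry, equal to $\mu$. They showed that telling whether this entry is in the left or the right half takes energy of order $n/\mu^2$. Their compressive binary search locates it with only a factor $\log\log n$ more, and Malloy and Nowak~\cite{mn1} removed that factor. For this class, then, the whole search costs about as much as its first decision. The reason is specific to the class: each decision halves the number of coordinates to be measured, so the costs decay geometrically. Later work on sparse and structured supports~\cite{acd,mn2,castro,ct,sh} has designed an algorithm and a lower bound for each class separately.

In a general class nothing need become cheaper as the search proceeds. The natural reduction decides the bits of an error-correcting encoding of $x$ one at a time, and loses a factor $\log N$.

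We show that no growing factor is needed. In Section~\ref{sec:upper} we prove that every finite class satisfies
\begin{equation}\label{main}
\max_fE^*(f)\le E^*(\cX)\le C\max_fE^*(f),
\end{equation}
where $C$ is universal. Moreover, at least half of all splits have $E^*(f)\ge E^*(\cX)/C$. The algorithm runs tests for just two random splits. We prove that their measurements leave only a thinly spread list of candidates, and that any such list can be searched cheaply by repeated halving.

In Section~\ref{sec:lower} we deduce that the total variation bound of~\cite[Lemma~1]{cbs} has a counterpart of optimal order for every finite class. Section~\ref{sec:discussion} compares the result with earlier work and shows that it fails for nonadaptive and for coordinatewise sensing.

Throughout, $C$ denotes a universal constant that may change from line to line. Logarithms and entropies $H(\cdot)$ are in base $e$, and $B(v,r)$ is the set of points of $\cX$ within distance $r$ of $v$.

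\section{From Binary Decisions to Recovery}\label{sec:upper}

\subsection{The algorithm}\label{sec:alg}

Fix the constants
\[
\epsilon=10^{-9},\quad\delta=10^{-4},\quad K=700,\quad A^2=60/\epsilon .
\]
Assume that more than half of the splits can be decided with budget $(E,m)$. For any $f$ there is then a $g$ such that both $g$ and $fg$ can be so decided. Multiplying the two answers, each amplified by majority vote, gives a test for $f$ with error at most $\epsilon$ and budget $(CE,Cm)$. By rescaling $\cX$ we may therefore assume that
\begin{equation}\label{normal}
\begin{gathered}
\text{every split has a test with budget }(1,Cm)\\
\text{and worst-case error at most }\epsilon .
\end{gathered}
\end{equation}
With unit energy, the laws of the data under $u$ and $v$ have Kullback--Leibler divergence at most $\|u-v\|^2/2$. So \eqref{normal} and Pinsker's inequality imply that distinct points of $\cX$ are at distance at least $1$.

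We describe the algorithm for a given prior $\pi$ with full support. The prior is removed in the analysis.

\medskip\noindent\emph{Step 1: two runs.}
A \emph{run} draws a uniformly random split $f$ and executes its test, obtaining an answer $b$. It then takes $60$ \emph{check} measurements. Each uses the vector $\sum_i\zeta_ia_i$, where the $a_i$ are the vectors used by the test and the $\zeta_i$ are fresh standard normals. The expected energy of a run is at most $61$. The run \emph{rejects} $v\in\cX$ if $f(v)\ne b$, or if the sum of $(y_i-\ip{a_i}{v})^2$ over the checks exceeds $A^2$. By Markov's inequality, it rejects $x$ with probability at most $2\epsilon$.

Perform two runs with independent randomization. Let $W$ be the set of points rejected by either one.

\medskip\noindent\emph{Step 2: a list.}
Let $p$ be the posterior given both runs, so that
\[
p(v)\propto\pi(v)\exp\Big(-\tfrac12\sum_i(y_i-\ip{a_i}{v})^2\Big).
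\]
Define the level $j(v)=\lfloor-\log p(v)\rfloor$, and let $T_j$ be the set of points of level $j$. The list $G$ consists of those $v$ for which, with $j=j(v)$ and for all $r\ge0$,
\begin{multline}\label{rega}
|\{u\in W\cap B(v,r):j(u)\le j+3\}|\\
\le\delta\,|T_j\cap B(v,2r)|
\end{multline}
and
\begin{equation}\label{regb}
\sum_{\substack{u\in B(v,r)\\ j(u)\le j}}e^{(j-j(u))/2}\le K\,|T_j\cap B(v,2r)|.
\end{equation}
Thus a point is listed if, at every scale, it has relatively few neighbors that are rejected or much more probable. Taking $r=0$ in \eqref{rega} shows that $G\cap W=\emptyset$.

\medskip\noindent\emph{Step 3: searching the list.}
A \emph{Gaussian vector for} a set $S$ is a standard normal vector in the span of $S-S$. Its expected squared norm is at most $|S|$. To \emph{sketch} $S$ at radius $\rho$ with $q$ rows, take $q$ measurements with vectors $g/\rho$, where the $g$ are independent Gaussian vectors for $S$. The residual $\res(v)$ is the sum of $(y_i-\ip{a_i}{v})^2$ over these measurements.

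First measure once with $a=g/\sqrt N$, where $g$ is a Gaussian vector for $G$, and keep $S_0=\{v\in G:|y-\ip av|\le3\}$. Then repeat the following \emph{stage} until one point is left, and output that point. The integer $q_0$ below is a large universal constant.

Let the current list $S$ have diameter $\Delta$. Put $\rho=\Delta/400$, $J=\lceil\log_2|S|\rceil$, $q_h=q_0+6h$, and $L_{-1}=\emptyset$. For $h=0,\dots,J-1$:
\begin{enumerate}
\item Among the $v\in S$ with $|S\cap B(v,\rho/2)|\ge2^h$, choose a maximal set $N_h$ whose pairwise distances exceed $\rho$.
\item Sketch $P_h=N_h\cup L_{h-1}$ at radius $\rho$ with $q_h$ rows. Let $L_h$ consist of the $2^{J-h-1}$ points of smallest residual, or all of $P_h$ if it has fewer.
\item Name a uniformly random point of $L_h$ a \emph{finalist}.
\end{enumerate}
Sketch the finalists at radius $10\rho$ with $q_J$ rows, and let $\hat v$ be the one of smallest residual. The next list is $S\cap B(\hat v,\Delta/4)$.

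The algorithm stops with an arbitrary output if a list is empty, or if the next measurement would exceed one of the budgets specified below.

\subsection{Performance analysis}

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\cX\subset\mathbb{R}^n$ have $N$ elements, $2\le N<\infty$. If more than half of the splits of $\cX$ can be decided with budget $(E,m)$, then $\cX$ can be recovered with budget
\[
\big(CE,\;C(m+\log^3N)\big).
\]
\end{thm}

Since a recovery procedure decides every split, this gives \eqref{main} and the statement about half of the splits. It also applies in the normalization of~\cite{cbs}, where $\|a_i\|\le1$ and only $m$ is counted. Indeed, a measurement with vector $a$ can be simulated by $k=\lceil\|a\|^2\rceil$ measurements with vector $a/\sqrt k$. So if $m$ measurements of norm at most one decide each split, then $C(m+\log^3N)$ of them recover $\cX$.

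The cost of searching $G$ is governed by
\[
R_G(x)=\sum_{v\in G\setminus\{x\}}\frac1{\|v-x\|^2}.
\]
The theorem follows from three lemmas, all stated under \eqref{normal}.

\begin{lem}\label{lem:list}
If $x\sim\pi$, then $\P(x\notin G)\le0.02$.
\end{lem}

\begin{lem}\label{lem:thin}
For each fixed signal $x$ and each $\lambda\ge1$,
\[
\P\big(x\in G,\ R_G(x)>\lambda\big)\le C\lambda^{-7/8}.
\]
\end{lem}

\begin{lem}\label{lem:search}
Let $\lambda\ge1$. If $x\in G$ and $R_G(x)\le\lambda$, then Step~3, given budget $(C\lambda,C\log^3N)$, outputs $x$ with probability at least $0.9$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a universal $\lambda$ that makes the bound in Lemma~\ref{lem:thin} at most $0.02$. Cap the energy of Step~1 at $12200$, which changes the outcome with probability at most $0.01$. The algorithm then has budget $(C,C(m+\log^3N))$ and error at most $0.15$ under $\pi$.

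Consider the vectors of error probabilities, indexed by $x\in\cX$, of all randomized procedures with this budget. They form a convex subset of $[0,1]^N$. Priors with full support are dense, so the minimax theorem gives a procedure with worst-case error at most $1/4$. Undoing the rescaling finishes the proof.
\end{proof}

Lemma~\ref{lem:thin} is the main step, and its idea is as follows. Almost all plausible candidates share the label $f(x)$, because the test is correct. The labels are independent coin flips, so the measurements must encode the labels of these candidates. But near $x$, the likelihood produced by unit energy has a short description, and can encode few labels. The description does grow when the candidates are drawn from a large pool, in which each one is rarely selected. This is where the second run helps: a point that is rarely selected by one run is far more rarely selected by both.

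\subsection{The signal is on the list}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
We use a covering argument. Let $T\subset\cX$ and let $\nu$ be a measure on $\cX$. We claim that at most $\nu(\cX)$ points $v\in T$ have a radius $r_v\ge0$ with
\[
\nu(B(v,r_v))>|T\cap B(v,2r_v)|.
\]
Select such a point with the largest $r_v$, discard all such points in $B(v,2r_v)$, and repeat. The selected balls $B(v,r_v)$ are disjoint, and each selection discards at most $\nu(B(v,r_v))$ points. This proves the claim.

Apply it to $T=T_j$, once for \eqref{rega} and once for \eqref{regb}. Points of $T_j$ have mass at most $e^{-j}$, and $e^{-j(u)}\le e\,p(u)$. Hence
\begin{align*}
p(\cX\setminus G)&\le\frac1\delta\sum_{u\in W}\ \sum_{j\ge j(u)-3}e^{-j}\\
&\quad+\frac1K\sum_u\sum_{j\ge j(u)}e^{-j+(j-j(u))/2}\\
&\le90\,p(W)/\delta+7/K.
\end{align*}
Take expectations and use $\E\,p(W)=\P(x\in W)\le4\epsilon$.
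\end{proof}

\subsection{The list is thin}

In this subsection $x$ is fixed, so the two runs are independent and identically distributed. The radius $r$ ranges over $\{1,2,4,\dots\}$, and $B_r=B(x,r)$. For a single run, the log-likelihood ratio of $v$ to $x$ is
\[
\ell(v)=\ip c{v-x}-t(v)/2,
\]
where
\[
c=\sum_iz_ia_i,\qquad t(v)=\sum_i\ip{a_i}{v-x}^2 .
\]
Both sums include the checks, and $\E\|c\|^2\le61$.

We will encode $\ell$ by a message that, at each point of a given set, either estimates $\ell(v)$ or abstains. Call $v$ \emph{faulty} if the estimate is off by more than $1$, or if the message abstains although the run rejects neither $x$ nor $v$.

\begin{lem}\label{lem:code}
Let $Q\ge4$. Let $U_r\subset B_r$ be deterministic sets, increasing in $r$, with $\sum_r|U_r|/r^2\le Q$. From one run and independent randomness one can construct discrete messages $M_r$ such that
\[
\sum_rH(M_r)/r^2\le CQ^{1/8},
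\]
and each $v\in U_r$ is faulty for $M_r$ with probability at most $2/Q$.
\end{lem}

\begin{proof}
Set $\tau=8A^2Q^{1/30}$, $\eta=1/(10\sqrt\tau)$ and $L=\lceil800\tau^2\log(2Q)\rceil$. Form $g_l=\sum_i\zeta_{il}a_i$ for $l=1,\dots,L$, using new standard normals $\zeta_{il}$. These vectors are not used for measuring. Let $r(v)$ be the first $r$ with $v\in U_r$, and put $w(v)=r(v)^{-2}$. Then $\sum_vw(v)\le Q$. Fix an ordering of $\bigcup_rU_r$ by increasing $r(v)$.

We encode each $g\in\{c,g_1,\dots,g_L\}$ as follows. Start with $\hat g=0$. On reaching $v\ne x$, let $d_v$ be the number $\ip{g-\hat g}{v-x}/\eta$, rounded toward zero to an integer, and update
\[
\hat g\leftarrow\hat g+\eta\,d_v\frac{v-x}{\|v-x\|^2}.
\]
At $v=x$, set $d_v=0$ and make no update. Record $\hat g(v)=\ip{\hat g}{v-x}$ just after this step. It is within $\eta$ of $\ip g{v-x}$.

The update lowers $\|g-\hat g\|^2$ by at least $\eta^2d_v^2/\|v-x\|^2\ge\eta^2d_v^2w(v)$. Therefore $\sum_vw(v)\E d_v^2\le61/\eta^2$. For $\beta=\log Q\ge1$, Gibbs' inequality gives
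\[
H(d_v)\le\beta\E d_v^2+\log\sum_{d\in\mathbb Z}e^{-\beta d^2}\le\beta\E d_v^2+4/Q,
\]
and so $\sum_vw(v)H(d_v)\le61\beta/\eta^2+4$.

Let $M_r$ consist of the integers $d_v$, $v\in U_r$, for all $L+1$ vectors. It determines the recorded values on $U_r$. Since $\sum_{r\ge r(v)}r^{-2}=\frac43w(v)$,
\[
\sum_r\frac{H(M_r)}{r^2}\le C\tau^3\log^2Q\le CQ^{1/8}.
\]
Put $\hat t=L^{-1}\sum_l\hat g_l(v)^2$. The message abstains at $v$ if $\hat t>4\tau$. Otherwise its estimate is $\hat c(v)-\hat t/2$.

To bound the probability of a fault, write $t=t(v)$ and $\tilde t=L^{-1}\sum_l\ip{g_l}{v-x}^2$. We always have $|\hat t^{1/2}-\tilde t^{1/2}|\le\eta$. Given the run, $\tilde t$ has the law of $t\chi^2_L/L$. By the chi-square tail bound, $|\tilde t-t|\le t/(10\tau)$ except with probability $2e^{-L/(800\tau^2)}\le1/Q$.

Assume this inequality. If the message does not abstain, then $\tilde t^{1/2}\le2.1\sqrt\tau$ and $t\le9\tau$. So $|\hat t-t|\le0.41+0.9$, and the estimate is off by less than $1$. If it abstains, then $t>\tau$.

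It remains to bound the probability that $t>\tau$ and neither $x$ nor $v$ is rejected. In that case the checks contribute at most $4A^2\le\tau/2$ to $t$, by the triangle inequality. The test therefore contributes some $t_0>\tau/2$. Given the test, the $60$ check values $\ip{a_i}{v-x}$ are independent $\mathcal N(0,t_0)$ variables, and all must lie in $[-2A,2A]$. This has probability at most $(8A^2/\tau)^{30}=1/Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
We proceed in five steps.

\smallskip\noindent\emph{(i) Reduction to counting.}
Write $j_0=j(x)$. Call $j$ \emph{active} at $r$ if $j\ge j_0$ and $G\cap T_j\cap B_r\neq\emptyset$. Let $Y_r$ be the union of the sets $T_j\cap B_r$ over active $j$. These sets increase with $r$. Define
\[
Z=\sum_r|Y_r|/r^2 .
\]
If $x\in G$, then $j_0$ is always active, and \eqref{regb} at $x$ gives $|G\cap B_r|\le|Y_r|+K|Y_{2r}|$. As distances are at least $1$,
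\begin{equation}\label{RZ}
R_G(x)\le4\sum_r\frac{|G\cap B_r|}{r^2}\le(4+16K)Z .
\end{equation}

Let $W_{j,r}=\{u\in W\cap B_r:j(u)\le j+3\}$. If $j$ is active at $r$, choose $v\in G\cap T_j\cap B_r$. Then $B_r\subset B(v,2r)$ and $B(v,4r)\subset B_{8r}$. Conditions \eqref{rega} and \eqref{regb} at $v$ give
\begin{equation}\label{active}
\begin{aligned}
|W_{j,r}|&\le\delta\,|T_j\cap B_{8r}|,\\
e^{(j-j_0)/2}&\le K\,|T_j\cap B_{8r}|,
\end{aligned}
\end{equation}
where the second line keeps only the term $u=x$. The sizes $|T_j\cap B_{8r}|$, over $j$ active at $r$, sum to at most $|Y_{8r}|$.

Fix $\Lambda\ge1$ and let $\cE$ be the event that $x\in G$ and $\Lambda/2<Z\le\Lambda$. By \eqref{RZ} and a sum over dyadic $\Lambda$, it suffices to prove that $\P(\cE)\le C\Lambda^{-7/8}$.

\smallskip\noindent\emph{(ii) Sorting points by how often they occur.}
For integers $k\ge1$, define
\begin{align*}
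\alpha_r(v)&=\P(\cE,\ v\in Y_r),\\
U_{k,r}&=\{v:\alpha_r(v)>2^{-k}\}.
\end{align*}
The sets $U_{k,r}\subset B_r$ are deterministic and increase in both indices. Also
\[
\sum_r|U_{k,r}|/r^2\le2^k\,\E[Z\mathbf 1_\cE]\le2^k\Lambda .
\]
For each $k$, apply Lemma~\ref{lem:code} with $Q=4^k\Lambda$ to obtain messages $M_{k,r}$. Do this for both runs, with independent auxiliary randomness, which we now regard as part of the run.

Put $U_r=\bigcup_kU_{k,r}$. On $\cE$ we have $Y_r\subset U_r$ almost surely. For fixed $r$ and $v\in U_r$, let $k(v)$ be the first $k$ with $v\in U_{k,r}$. We use $M_{k(v),r}$ to estimate $\ell(v)$. If $F_r\subset U_r$ is the set of points that are faulty in either run, then
\begin{equation}\label{faults}
\E\sum_r\frac{|F_r|}{r^2}\le\sum_k2^k\Lambda\cdot\frac4{4^k\Lambda}=4.
\end{equation}

\smallskip\noindent\emph{(iii) Few labels are exposed by both runs.}
Fix $r$ and a deterministic ordering of $U_r$ by increasing $k(v)$. For one run, with split $f$, let $\cF_v$ be generated by $M_{1,r},\dots,M_{k(v),r}$ and the labels $f(u)$ of the points preceding $v$. These $\sigma$-fields form a filtration. Call $v$ \emph{exposed} if
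\[
\P(f(v)=1\mid\cF_v)\notin[1/4,3/4],
\]
and let $e_r(v)$ be the probability of this event.

A bit with such a bias has entropy less than $\log2-1/8$. So $e_r(v)\le8(\log2-H(f(v)\mid\cF_v))$. The labels are independent fair bits and $U_{k,r}$ is an initial segment of the ordering. The chain rule therefore gives
\[
\sum_{v\in U_{k,r}}e_r(v)\le8\sum_{k'\le k}H(M_{k',r}).
\]
Let $D_r$ be the set of points exposed in both runs. By independence of the runs,
\begin{align*}
\P(\cE,\ v\in Y_r\cap D_r)&\le\min\{\alpha_r(v),e_r(v)^2\}\\
&\le\alpha_r(v)^{1/2}e_r(v).
\end{align*}
Since $\alpha_r(v)\le2^{1-k(v)}$, the entropy bound of Lemma~\ref{lem:code} yields
\begin{align}
\E\Big[\mathbf 1_\cE\sum_r\frac{|Y_r\cap D_r|}{r^2}\Big]
&\le C\sum_k2^{-k/2}(4^k\Lambda)^{1/8}\notag\\
&\le C\Lambda^{1/8}.\label{double}
\end{align}

\smallskip\noindent\emph{(iv) Unexposed points are often rejected.}
Let $\ell_1,\ell_2$ be the log-likelihood ratios of the two runs. For an integer $i\ge0$, let $V_{i,r}$ be the set of $v\in U_r$ that are not exposed in run~1, have an estimate $\hat\ell_1(v)$, and satisfy
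\begin{equation}\label{window}
\Big|\hat\ell_1(v)+\ell_2(v)+\log\frac{\pi(v)}{\pi(x)}+i\Big|\le2 .
\end{equation}
With $\ell_1$ in place of $\hat\ell_1$, the first three terms sum to $\log(p(v)/p(x))$. So if the estimate is within $1$ of $\ell_1(v)$, then $j(v)=j_0+i$ implies \eqref{window}, and \eqref{window} implies $j(v)\le j_0+i+3$.

Condition on run~2, and let $f$ and $\cF_v$ refer to run~1. Membership of $v$ in $V_{i,r}$ is then $\cF_v$-measurable, and each member takes each label with conditional probability at least $1/4$. Note that $e^{1/8}(3+e^{-1})/4<1$. Hence, for each fixed sign $\sigma$, the exponentials of the partial sums of
\[
\sum_{v\in V_{i,r}}\big(\tfrac18-\mathbf 1\{f(v)\ne\sigma\}\big)
\]
form a supermartingale. Let $\xi_{i,r}$ be the maximum of zero and the two full sums. Then $\P(\xi_{i,r}>s)\le2e^{-s}$ for $s\ge0$. Every point whose label differs from the test's answer is in $W$, so
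\begin{equation}\label{V}
|V_{i,r}|\le8|V_{i,r}\cap W|+8\xi_{i,r}.
\end{equation}

By the observation after \eqref{window}, $V_{i,r}\cap W\subset W_{j_0+i,r}\cup F_r$. Each point lies in $V_{i,r}$ for at most five values of $i$. Put
\[
\xi_r=\sum_{i\ge0}\big(\xi_{i,r}-\delta e^{i/2}/K\big)_+ ,
\]
so that $\E\xi_r\le C$. Summing \eqref{V} and using both lines of \eqref{active}, we obtain
\begin{equation}\label{Vsum}
\sum_{j\text{ active}}|V_{j-j_0,r}|\le16\delta|Y_{8r}|+40|F_r|+8\xi_r .
\end{equation}
Exchanging the runs gives sets $V'_{i,r}$ and variables $\xi'_r$ with the same properties.

\smallskip\noindent\emph{(v) Conclusion.}
Suppose that $\cE$ occurs, so that $x\notin W$. Let $v\in Y_r$ have level $j$. If $v\notin W_{j,r}\cup F_r$, then both runs estimate their log-likelihood ratio at $v$ to within $1$. If also $v\notin D_r$, then $v$ lies in $V_{j-j_0,r}$ or $V'_{j-j_0,r}$. By \eqref{active} and \eqref{Vsum},
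\begin{multline*}
|Y_r|\le33\delta|Y_{8r}|+81|F_r|\\+8(\xi_r+\xi'_r)+|Y_r\cap D_r| .
\end{multline*}
Divide by $r^2$ and sum. The first term contributes at most $33\cdot64\,\delta Z\le Z/2$, which we move to the left. Taking expectations on $\cE$ and using \eqref{faults} and \eqref{double} gives
\[
\frac\Lambda4\,\P(\cE)\le\frac12\,\E[Z\mathbf 1_\cE]\le C\Lambda^{1/8}.\qedhere
\]
\end{proof}

\subsection{Searching a thin list}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Suppose that a set sketched at radius $\rho$ with $q$ rows contains points $u,v$ with $\|u-x\|\le\rho$ and $\|v-x\|>10\rho$. Let $\Pi$ project onto the span of the differences of that set. Then $\res(v)$ has the law of $(1+\|\Pi(v-x)\|^2/\rho^2)\chi_q^2$, and likewise for $u$. The multiplier is at most $2$ for $u$. It is at least $65$ for $v$, because $\|\Pi(v-x)\|\ge\|v-u\|-\rho\ge8\rho$. Comparing both residuals with $8q$ and using Chernoff's bound,
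\begin{equation}\label{sketch}
\P(\res(v)\le\res(u))\le2e^{-q/2}.
\end{equation}

Now consider a stage with $x\in S$. The balls of radius $\rho/2$ around the points of $N_h$ are disjoint, so $|N_h|\le2^{J-h}$ and $|P_h|\le2^{J-h+1}$. The stage takes $O(\log^2N)$ measurements. Its expected energy is at most
\begin{equation}\label{stage}
\frac1{\rho^2}\Big(\sum_{h<J}q_h2^{J-h+1}+Jq_J\Big)\le\frac{C|S|}{\Delta^2}.
\end{equation}

Let $s=|S\cap B(x,\rho/2)|$, so that $1\le s<|S|$, and let $h_0=\lfloor\log_2s\rfloor$. By maximality, $N_{h_0}$ contains a point $u$ within $\rho$ of $x$. If $u$ is never dropped, it is the only element of $L_{J-1}$ and becomes a finalist. If it is dropped in round $h$, then $L_h$ consists of $2^{J-h-1}\ge|P_h|/4$ points with residual at most $\res(u)$. By \eqref{sketch}, the probability that $u$ is dropped in round $h$ and that round's finalist is farther than $10\rho$ from $x$ is at most $8e^{-q_h/2}$.

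If some finalist is within $10\rho$ of $x$, then \eqref{sketch} gives $\|\hat v-x\|\le100\rho=\Delta/4$, except with probability $2Je^{-q_J/2}$. So the stage loses $x$ with probability at most
\begin{equation}\label{lose}
e^{-q_0/2}\Big(8\sum_{h\ge h_0}e^{-3h}+2Je^{-3J}\Big)\le\frac{50\,e^{-q_0/2}}{s^2}.
\end{equation}

Index the stages by $k$, and consider only those with $x\in S_k$. The diameter $\Delta_k$ at least halves at each stage. Hence $S_{k+10}\subset S_k\cap B(x,\Delta_k/800)$, and $s_{k+10}<|S_{k+10}|\le s_k$. It follows that $\sum_ks_k^{-2}\le10\pi^2/6$ along every trajectory. By \eqref{lose}, a universal $q_0$ makes the total probability of losing $x$ at most $0.01$.

Similarly, $v\in S_k$ implies $\Delta_k\ge\|v-x\|$, and $|S_k|\le2|S_k\setminus\{x\}|$. Summing a geometric series for each $v$,
\[
\sum_k|S_k|/\Delta_k^2\le\tfrac83R_G(x).
\]
By \eqref{stage}, these stages use expected energy at most $C\lambda$.

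The preliminary measurement has expected energy at most $1$. It keeps $x$ with probability at least $0.997$, and keeps a point at distance $d$ from $x$ with probability at most $3\sqrt N/d$. So, with probability at least $0.99$, we have $x\in S_0\subset B(x,500N^2)$. Distances are at least $1$, so there are then $O(\log N)$ stages and $O(\log^3N)$ measurements. Finally, by Markov's inequality, capping the energy at a large multiple of $\lambda$ adds at most $0.05$ to the error.
\end{proof}

\section{Lower Bound: Two Priors Suffice}\label{sec:lower}

Given priors $\pi_1,\pi_2$ on $\cX$ and a sensing procedure, let $\P_1,\P_2$ be the corresponding laws of the data $(a_i,y_i)_i$. If the priors have disjoint supports, a procedure that recovers $\cX$ must have $\|\P_1-\P_2\|_{\rm TV}\ge1/2$. For one-sparse vectors, \cite[Lemma~1]{cbs} bounds the squared distance by $\mu^2m/n$ for two such priors, using $m$ measurements of norm at most one. Every finite class admits a bound of this form, with the optimal energy in the denominator.

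\begin{thm}\label{thm:lower}
For every finite $\cX\subset\mathbb{R}^n$ with at least two points and every $E>0$, there are priors $\pi_1,\pi_2$ on $\cX$ with disjoint supports such that every adaptive procedure of energy at most $E$ satisfies
\[
\|\P_1-\P_2\|_{\rm TV}^2\le\frac{CE}{E^*(\cX)}.
\]
\end{thm}

\begin{proof}
For a nonconstant split $f$, define
\[
\gamma_f=\min_{\pi_1,\pi_2}\ \sup\ \|\P_1-\P_2\|_{\rm TV}.
\]
Here $\pi_1$ is supported on $\{f=1\}$, $\pi_2$ is supported on $\{f=-1\}$, and the supremum is over procedures of energy at most $E$. The supremum is continuous in the priors, so the minimum is attained. Let $\gamma=\min_f\gamma_f$. We must show that $\gamma^2\le CE/E^*(\cX)$, and may assume $\gamma>0$.

The vectors $(\phi(x))_{x\in\cX}$ of acceptance probabilities of tests with energy at most $E$ form a convex set. The supremum above equals $\sup_\phi(\E_{\pi_1}\phi-\E_{\pi_2}\phi)$. By the minimax theorem, each nonconstant $f$ has a test with
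\[
\min_{f(x)=1}\phi(x)-\max_{f(x)=-1}\phi(x)\ge\gamma/2 .
\]
Repeating this test $O(\gamma^{-2})$ times and thresholding the number of acceptances decides $f$. Theorem~\ref{thm:main} now gives $E^*(\cX)\le CE/\gamma^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Together, the two theorems reduce the optimal energy for adaptive recovery of a finite class to a problem with two composite hypotheses. To prove an upper bound it is enough to construct a test for most splits. To prove a lower bound it is enough to compare two mixtures. Neither restriction loses more than a constant factor.

Three examples mark the limits of the result. First, it requires adaptivity. For one-sparse vectors, any split is decided by a single measurement with entries $\pm1/\mu$, whose energy is $n/\mu^2$. A nonadaptive design of energy $E$ conveys at most $\mu^2E/(2n)$ nats about a uniform location. By Fano's inequality, nonadaptive recovery needs more energy by a factor of order $\log n$.

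Second, it requires measurements that combine coordinates. Index the coordinates by the functions $f:\{1,\dots,N\}\to\{-1,1\}$, and let the $j$th signal have entries $f(j)$. Every split is decided by measuring one coordinate with unit energy. If each $a_i$ must be a multiple of a basis vector, energy $E$ conveys at most $E/2$ nats, so recovery needs energy of order $\log N$.

Third, the number of measurements needs some additive term. For one-sparse vectors with $\mu=\sqrt n$, one unit-norm measurement decides any split, whereas recovery takes $\Omega(\log\log n)$ of them~\cite{pw}.

The closest earlier results are those of~\cite{cbs,mn1}, which together give \eqref{main} for one-sparse vectors. The bounds in~\cite{acd,mn2,castro,ct,sh} concern particular sparse or structured classes. Building estimators from tests goes back to Le Cam~\cite{lecam}, with an entropy factor in the resulting bounds. General theories of interactive identification and estimation, such as~\cite{hegedus,gbs,chen}, apply to arbitrary sets of queries, but leave factors that grow with the size of the class. The second example shows that such a factor is unavoidable in a comparison like \eqref{main} at that level of generality.

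The proof borrows several standard tools. Lemma~\ref{lem:code} combines random projection~\cite{jl} with a perceptron-type mistake bound~\cite{novikoff}, used for compression as in~\cite{lw}. The chain-rule bound on exposed labels is familiar from the augmented index problem~\cite{mnsw}. The covering argument is the maximal inequality with enlarged balls used in~\cite{ntv}. Step~3 adapts compressive distillation~\cite{cds}, and spends more measurements on the cheaper, later rounds in the spirit of~\cite{mn1}. What removes the dependence on $N$ is the use of two independent runs in steps (ii) and (iii) of the proof of Lemma~\ref{lem:thin}.

The constant obtained here is very large. The algorithm also enumerates $\cX$ and relies on the minimax theorem, so we make no claim of computational efficiency. It remains open whether the additive $\log^3N$ can be lowered to $\log\log N$, and whether a similar principle governs estimation to a prescribed accuracy over infinite classes.

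\begin{thebibliography}{99}

\bibitem{cbs} M.~A. Davenport and E.~Arias-Castro, ``Compressive binary search,'' in \emph{Proc. IEEE ISIT}, 2012, arXiv:1202.0937.

\bibitem{mn1} M.~L. Malloy and R.~D. Nowak, ``Near-optimal compressive binary search,'' arXiv:1203.1804, 2012.

\bibitem{acd} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport, ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{mn2} M.~L. Malloy and R.~D. Nowak, ``Near-optimal adaptive compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{castro} R.~M. Castro, ``Adaptive sensing performance lower bounds for sparse signal detection and support estimation,'' \emph{Bernoulli}, vol.~20, 2014.

\bibitem{ct} R.~M. Castro and E.~T\'anczos, ``Adaptive compressed sensing for support recovery of structured sparse sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

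\bibitem{sh} A.~Soni and J.~Haupt, ``On the fundamental limits of recovering tree sparse vectors from noisy linear measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{pw} E.~Price and D.~P. Woodruff, ``Lower bounds for adaptive sparse recovery,'' in \emph{Proc. SODA}, 2013.

\bibitem{lecam} L.~Le~Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol.~1, 1973.

\bibitem{hegedus} T.~Heged\H{u}s, ``Generalized teaching dimensions and the query complexity of learning,'' in \emph{Proc. COLT}, 1995.

\bibitem{gbs} R.~D. Nowak, ``The geometry of generalized binary search,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{chen} F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu, ``Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability,'' in \emph{Proc. NeurIPS}, 2024.

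\bibitem{jl} W.~B. Johnson and J.~Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol.~26, 1984.

\bibitem{novikoff} A.~B.~J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Math. Theory of Automata}, 1962.

\bibitem{lw} N.~Littlestone and M.~K. Warmuth, ``Relating data compression and learnability,'' Tech. Rep., Univ. of California, Santa Cruz, 1986.

\bibitem{mnsw} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~57, 1998.

\bibitem{ntv} F.~Nazarov, S.~Treil, and A.~Volberg, ``Weak type estimates and Cotlar inequalities for Calder\'on--Zygmund operators on nonhomogeneous spaces,'' \emph{Int. Math. Res. Not.}, 1998.

\bibitem{cds} J.~Haupt, R.~Baraniuk, R.~Castro, and R.~Nowak, ``Compressive distilled sensing: Sparse recovery using adaptivity in compressive measurements,'' in \emph{Proc. Asilomar Conf. Signals, Systems, and Computers}, 2009.

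\end{thebibliography}

\end{document}
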